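\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\uo}{u_{\mathrm{opt}}}
\newcommand{\ue}{u_{\mathrm{end}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Step}[1]{\par\smallskip\noindent\texttt{#1}}
\DeclareMathOperator{\diam}{diam}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}[equation]{Theorem}
\newtheorem{lem}[equation]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[equation]{Remark}

\begin{document}
\title[The final model beyond convexity]{The final model on nonsmooth
star-convex objectives: optimal rates with and without randomization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask whether the final model of a gradient method is nearly optimal when
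the objective is Lipschitz and star-convex, or more generally
$\gamma$-quasar-convex, with no bound on its smoothness. For Stochastic
Gradient Descent it need not be, even in the plane. We show that a momentum
method which smooths the objective along its own path has the optimal expected
error $O(1/(\gamma\sqrt t))$ at every time $t$, in any dimension. With high
probability the bound holds for all $t$ at once, up to an iterated logarithm.
Unlike in the convex case, the randomization cannot be removed. Reaching error
$\varepsilon$ takes $\Theta(\gamma^{-2}\varepsilon^{-2})$ noisy gradients for
randomized methods, but $\Theta(\gamma^{-2}\varepsilon^{-4})$ exact gradients
for deterministic ones. Even with exact function values, the queries of a
deterministic method admit no dimension-free rate of convergence.
\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
\subsection{Motivation}
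Some nonconvex training objectives look convex when viewed from a minimizer.
Star-convexity \cite{NP06} and its relaxation, quasar-convexity \cite{HSS20},
make this precise. The latter holds for certain linear dynamical systems
\cite{HMR18}, and the former has been observed along training paths of neural
networks \cite{ZYZ19}.

Let $\C\subset\R^N$ be compact and convex, with diameter $D>0$ and projection
$\pi_\C$. An \emph{objective} is a function $f:\C\to\R$ together with a Borel
map $\partial f:\C\to\R^N$ such that $\|\partial f\|\le G$ and
\begin{equation}\label{eq:chain}
f(y)-f(x)=\int_0^1\ip{\partial f(x+s(y-x))}{y-x}\,ds\qquad(x,y\in\C).
\end{equation}
This covers gradients of $C^1$ functions, subgradients of convex functions,
and Clarke subgradients of Lipschitz semialgebraic functions \cite{DDKL20}.
For $\gamma\in(0,1]$, the objective is \emph{$\gamma$-quasar-convex} about a
minimizer $\uo$ if
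\begin{equation}\label{eq:quasar}
\ip{\partial f(x)}{x-\uo}\ge\gamma\,(f(x)-f(\uo))\qquad(x\in\C).
\end{equation}
It is \emph{star-convex} if $\gamma=1$. We call $f(x)-f(\uo)$ the \emph{error}
of $x$. A query at $x$ returns a vector $g$ with $\|g\|\le G$ whose expectation,
given $x$ and the past, is $\partial f(x)$.

A nonsmooth example is a leaky ReLU $\sigma(r)=\max(r,\gamma r)$ fitted with the
absolute loss on features $\|a\|\le G$:
\[
f(u)=E\,|\sigma(\ip ua)-\sigma(\ip\uo a)|.
\]
Here \eqref{eq:quasar} holds sample by sample, because all slopes of $\sigma$
lie in $[\gamma,1]$.

The regret bound of \cite{Zin03} uses convexity only through
\eqref{eq:quasar}. A \emph{randomly chosen} iterate of Stochastic Gradient
Descent (SGD) therefore has expected error $O(GD/(\gamma\sqrt T))$. See
\cite{Jin20}, and \cite{HMR18,GSL21} for smooth objectives. This does not say
which iterates are good, and without Jensen's inequality we cannot average
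them. So we ask:
\begin{itemize}
\item[\textbf{Q1:}] On a nonsmooth quasar-convex objective, can a gradient
method guarantee that its current model is nearly optimal whenever it is
stopped? What is the best rate, and what does a method need to attain it?
\end{itemize}

For convex objectives much is known, both for SGD
\cite{SZ13,HLPR19,LZ24,KS26,BCCP26} and for methods with momentum
\cite{NS15,Cut19}. The standard upper bounds apply convexity at points other
than the minimizer, and \eqref{eq:quasar} gives no such information.
Lee and Valiant \cite{LV16} minimize star-convex functions from function values,
at a cost polynomial in $N$. Vardhan and Stich \cite{VS22} analyze perturbed SGD
under a different structural assumption. We know of no dimension-free rate for
\textbf{Q1}, and of no lower bound separating it from the convex case.

Our starting point is Schioppa's analysis of the final model in the convex case
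\cite{Sch18}. It perturbs each query at random, so that the sampled gradients
predict how a mollified objective changes from one step to the next. It then
controls the noise by a maximal inequality, and it handles the constraint by a
penalty. Convex problems can be solved without the perturbation. However,
predicting the change of the objective in this way does not require convexity,
and we show that for \textbf{Q1} randomization is indispensable. There are three
issues:
\begin{itemize}
\item[\textbf{I1:}] gradients at finitely many prescribed points say very little
about how a Lipschitz function changes between those points;
\item[\textbf{I2:}] mollifying over a ball repairs this only at a price that
grows with $N$;
\item[\textbf{I3:}] a lower bound must hide a bad region around every possible
output while keeping \eqref{eq:quasar} true everywhere.
\end{itemize}

\subsection{Warm-up: the deterministic case}
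Suppose first that gradients are exact and that the method uses no randomness.
We can look for a small ball on which some average of gradients nearly vanishes,
since its center is then nearly optimal. When the search fails, it produces a
direction that leads closer to $\uo$. We call the resulting method
\emph{Penalized Local Extragradient} (PLEG, Algorithm~\ref{al:pleg}). It uses
the field
\begin{equation}\label{eq:field}
V(y)=\partial f(\pi_\C(y))+G\,\frac{y-\pi_\C(y)}{\|y-\pi_\C(y)\|},
\end{equation}
where the second term is $0$ on $\C$. That term is the gradient of a distance
penalty, as in \cite{Sch18,CO18}. The outer step is a hyperplane projection in
the style of \cite{SS99}. The use of an online learner on a small ball is taken
from \cite{CMO23}.

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
\Input{a point $x\in\C$, a radius $r$, an integer $K$.}
\Output{a point $\ue\in\C$.}
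\While{true}{
 $v_1\gets0$\;
 \For{$k\gets1$ \KwTo $K$}{
  $V_k\gets V(x-v_k)$\;
  $v_{k+1}\gets\pi_{B(0,r)}\big(v_k+\frac{r}{2G\sqrt K}V_k\big)$\;
 }
 $\bar V\gets\frac1K\sum_kV_k$\;
 \lIf{$\|\bar V\|\le4G/\sqrt K$}{\Return $\ue=\pi_\C(x)$}
 $x\gets x-\frac r2\bar V/\|\bar V\|$\;
}
\caption{Penalized Local Extragradient}\label{al:pleg}
\end{algorithm}

By Theorem~\ref{thm:pleg}, PLEG reaches error $\varepsilon$ with
$O((GD)^4\gamma^{-2}\varepsilon^{-4})$ gradients. For $\gamma=1$ this is the
square of the convex complexity. Theorem~\ref{thm:detlower} shows that it is
nevertheless optimal among deterministic gradient methods, whatever learning
rates, momentum, preconditioning or output rule they use.

Exact function values would allow a method to return its best iterate.
Theorem~\ref{thm:values} shows that they still do not give any dimension-free
rate for the points it queries. The closest results we know are the lower
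bounds of \cite{JKL23} for deterministically finding stationary points of
general Lipschitz functions. We share with that work the device of prescribing
gradients in tiny neighborhoods of the queries. Here this must be done subject
to \eqref{eq:quasar}.

\subsection{The stochastic setting}
We now allow noisy gradients and randomized methods. Adding a perturbation to
SGD, as in \cite{Sch18}, is not enough for a dimension-free answer.
By Theorem~\ref{thm:sgd}, for any schedule of learning rates at most $1$, the
final error can stay above a constant for a number of steps polynomial in $N$.
Without the perturbation this happens in the plane, for every horizon.

Instead we mollify in one direction only, along the segment that the model is
about to traverse. We call this \emph{Segment-Smoothed Stochastic Gradient
Descent} (SegSGD, Algorithm~\ref{al:seg}).

\begin{algorithm}
\SetKwInOut{Input}{input}\SetKwInOut{Output}{output}
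\Input{a point $u_0=z_1\in\C$, the constants $\gamma,G,D$.}
\Output{the current model $u_t$, at any time $t$.}
\For{$t\gets1,2,\dots$}{
 sample $s_t$ uniformly from $(t-1,t)$, independently of the past\;
 $w_t\gets z_t+\big(\frac{t-1}{s_t}\big)^{1/\gamma}(u_{t-1}-z_t)$\;
 $u_t\gets z_t+\big(\frac{t-1}{t}\big)^{1/\gamma}(u_{t-1}-z_t)$\;
 query $w_t$ and receive $g_t$\;
 $z_{t+1}\gets\pi_\C\big(z_t-\frac{D}{G\sqrt t}g_t\big)$\;
}
\caption{Segment-Smoothed Stochastic Gradient Descent}\label{al:seg}
\end{algorithm}

Theorem~\ref{thm:seg} states that with probability at least $1-\delta$, for all
$t$,
\[
f(u_t)-f(\uo)=O\Big(\frac{GD}{\gamma}
\sqrt{\frac{\log\log(8t)+\log(1/\delta)}{t}}\Big).
\]
The queries $w_t$ obey the same bound.

The ingredients of SegSGD are known. With $\gamma=1$ and $s_t=t$ it is the
anytime online-to-batch conversion of \cite{Cut19}; see also \cite{NS15}.
Random points on segments were used in \cite{ZLJ20,CMO23} to find stationary
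points. Random times were used in \cite{WW23} to avoid line searches on smooth
quasar-convex objectives.

The three issues are resolved as follows:
\begin{itemize}
\item[\textbf{I1:}] a gradient at a random point of a segment gives an unbiased
estimate of the change of $f$ along it (Lemma~\ref{lem:smooth});
\item[\textbf{I2:}] with momentum the segment is known before the query is made,
so the other $N-1$ directions need no smoothing;
\item[\textbf{I3:}] on a hyperplane that misses $\uo$, a star-convex function is
almost unconstrained (Lemma~\ref{lem:plant}). A chain of blocks then keeps the
gradients correlated on every small ball (Lemma~\ref{lem:trunc}).
\end{itemize}

\subsection{Summary}
For $G$ and $D$ of order one, the answer to \textbf{Q1} is the following.
\begin{itemize}
\item The final model of SegSGD has error $\varepsilon$ after
$O(\gamma^{-2}\varepsilon^{-2})$ noisy gradients, and this is optimal
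(Theorems~\ref{thm:seg} and~\ref{thm:randlower}).
\item The dimension-free complexity of deterministic gradient methods is
$\Theta(\gamma^{-2}\varepsilon^{-4})$ (Theorems~\ref{thm:pleg}
and~\ref{thm:detlower}).
\item There is no dimension-free rate for the queries of a deterministic method
with function values, nor for the last iterate of plain or perturbed SGD
(Theorems~\ref{thm:values} and~\ref{thm:sgd}).
\end{itemize}
Both algorithms need a lower bound on $\gamma$. We do not determine the
complexities in a fixed dimension. Section~2 treats deterministic methods and
Section~3 treats randomized ones.

\section{The deterministic case}
We analyze PLEG, prove two geometric lemmas, and use them to obtain the lower
bounds. Throughout, $B$ is the closed unit ball of $\R^N$.

\subsection{Analysis of PLEG}
We use the following bounds for online gradient descent \cite{Zin03}. Let $S$
be closed and convex, $z_1,u\in S$, and $z_{t+1}=\pi_S(z_t-\eta_tg_t)$ with
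arbitrary vectors $g_t$ and nonincreasing $\eta_t>0$. Then
\begin{equation}\label{eq:ogd}
\sum_{t=1}^T\ip{g_t}{z_t-u}\le\frac{R^2}{2\eta_T}
+\frac12\sum_{t=1}^T\eta_t\|g_t\|^2,
\end{equation}
where $R=\diam S$. If $\eta_t$ is constant, one may take $R=\|z_1-u\|$.

\begin{thm}[Analysis of PLEG]\label{thm:pleg}
Let $f$ be $\gamma$-quasar-convex and $0<\varepsilon\le GD$. Run PLEG with exact
gradients, $r=\varepsilon/(2G)$ and
$K=\lceil(12GD/(\gamma\varepsilon))^2\rceil$. It stops after at most
$2500\,(GD)^4\gamma^{-2}\varepsilon^{-4}$ queries, and
$f(\ue)-f(\uo)\le\varepsilon$.
\end{thm}
\begin{proof}
\Step{Step 1: The penalized field.}
Put $\Delta(y)=f(\pi_\C(y))-f(\uo)$. This function is nonnegative and
$G$-Lipschitz on $\R^N$. Let $d=\|y-\pi_\C(y)\|$. The inner product of $y-\uo$
with the first term of \eqref{eq:field} is at least $\gamma\Delta(y)-Gd$.
Its inner product with the second term is at least $Gd$, since
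$\ip{y-\pi_\C(y)}{\pi_\C(y)-\uo}\ge0$. Hence
\[
\ip{V(y)}{y-\uo}\ge\gamma\Delta(y),\qquad\|V(y)\|\le2G.
\]

\Step{Step 2: One round.}
Apply \eqref{eq:ogd} to the vectors $-V_k$ and optimize over $u\in B(0,r)$.
This gives $\frac1K\sum_k\ip{V_k}{v_k}\ge r\|\bar V\|-2Gr/\sqrt K$.
Adding the average of Step~1 over the points $x-v_k$, we obtain
\begin{equation}\label{eq:round}
\ip{\bar V}{x-\uo}\ge\frac\gamma K\sum_{k=1}^K\Delta(x-v_k)
+r\Big(\|\bar V\|-\frac{2G}{\sqrt K}\Big).
\end{equation}

\Step{Step 3: The two cases.}
If the method does not stop, the right side of \eqref{eq:round} is at least
$r\|\bar V\|/2$. The update then decreases $\|x-\uo\|^2$ by at least $r^2/4$.
Thus $\|x-\uo\|\le D$ throughout, and there are at most
$1+4D^2/r^2\le17(GD/\varepsilon)^2$ rounds. Each uses
$K\le145(GD/(\gamma\varepsilon))^2$ queries. When the method stops,
\eqref{eq:round} gives
\[
\gamma(\Delta(x)-Gr)\le\frac{4GD+2Gr}{\sqrt K}
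\le\frac{6GD}{\sqrt K}\le\frac{\gamma\varepsilon}2 .
\]
Therefore $\Delta(x)\le\varepsilon$.
\end{proof}

\subsection{Geometric results}
The first lemma lets us prescribe values and gradients on a hyperplane that
misses the minimizer. They must satisfy \eqref{eq:quasar} strictly, but the
gradients need not reflect how the values vary.

\begin{lem}[Planting gradients]\label{lem:plant}
There is an absolute constant $L\ge1$ with the following property. Let $e_0$ be
a unit vector, $H=e_0^\perp$, and let $\uo\in B$ satisfy $\ip{e_0}\uo=-1/2$.
Let $h:H\to\R$ be smooth, with $\inf h>0$ and with $h,\|\nabla h\|\le30$ on
$H\cap5B$. Let $x_1,\dots,x_n\in H\cap B$ be distinct, and let $\|g_i\|\le1$
satisfy
\begin{equation}\label{eq:strict}
\ip{g_i}{x_i-\uo}>\gamma h(x_i)\qquad(1\le i\le n).
\end{equation}
Then there is a $C^\infty$ function $f\ge0$ on $B$, $\gamma$-quasar-convex about
$\uo$, such that $f(\uo)=0$, $\|\nabla f\|\le L$, and
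\[
f(x_i)=h(x_i),\qquad\nabla f(x_i)=g_i,\qquad f\ge h/2\ \text{ on }H\cap B.
\]
\end{lem}
\begin{proof}
\Step{Step 1: Central projection.}
Define
\[
s(x)=2\ip{e_0}{x-\uo},\qquad p(x)=\uo+\frac{x-\uo}{s(x)}\quad(s(x)>0).
\]
Then $p(x)\in H$, and on $H$ we have $s=1$ and $p(x)=x$. On
$B\cap\{s\ge1/2\}$ we have $s\le3$ and $\|p\|\le5$. On the same set the Jacobian
$s^{-1}(I-2(p-\uo)e_0^\top)$ of $p$ has norm at most $18$.

Write $R\phi(x)=\ip{\nabla\phi(x)}{x-\uo}$. Then $Rs=s$, and $R$ annihilates every
smooth function of $p$. Fix a smooth nondecreasing $\theta$ that equals $0$ on
$(-\infty,1/2]$ and $1$ on $[3/4,\infty)$. Fix also a smooth radial
$b:\R^N\to[0,1]$ that equals $1$ near $0$, vanishes outside $B$, and has
$\|\nabla b\|\le2$. Products containing $\theta(s)$ are set to $0$ where
$s\le1/2$.

\Step{Step 2: The values.}
For $0<\omega\le\min(1,\inf h/2)$ let
\[
f_0=\theta(s)\,s^\gamma\,(h(p)-\omega).
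\]
Then $f_0\ge0$ and $Rf_0\ge\gamma f_0$, with equality on $H$. By Step~1,
$\|\nabla f_0\|$ is bounded on $B$ by an absolute constant. So the vectors
\[
r_i=g_i-\nabla f_0(x_i)-2\omega e_0
\]
have norm at most an absolute constant $A$. Let $\mu>0$ be the smallest slack
in \eqref{eq:strict}. Then
\[
\ip{r_i}{x_i-\uo}=\ip{g_i}{x_i-\uo}-\gamma(h(x_i)-\omega)-\omega\ge\mu-\omega.
\]
Choose $\omega$ so small that $(1+A)\omega<\mu$ and the closed balls
$B(x_i,\omega)$ are disjoint.

\Step{Step 3: The gradients.}
Let
\[
q_i(x)=\omega\,\theta(s)\,s\;b\Big(\frac{p-x_i}\omega\Big)
\Big(1+\tanh\frac{\ip{r_i}{x-x_i}}{\omega}\Big).
\]
On the support of $q_i$ we have $\|p-x_i\|\le\omega$. Hence the supports are
disjoint, and on the $i$-th one
\[
\ip{r_i}{x-\uo}=s\ip{r_i}{p-\uo}\ge s(\mu-\omega-A\omega)>0.
\]
Every factor of $q_i/s$ is therefore nonnegative and nondecreasing along the
rays from $\uo$ that meet the support. It follows that
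$Rq_i\ge q_i\ge\gamma q_i$.

Differentiating $q_i$ produces at most one factor $1/\omega$, which the
prefactor cancels. So $\|\nabla q_i\|$ is bounded on $B$ by an absolute constant.
Finally, $q_i(x_i)=\omega$ and $\nabla q_i(x_i)=2\omega e_0+r_i$. The function
$f=f_0+\sum_iq_i$ has all the stated properties.
\end{proof}

Let $d\in\R^M$ have nonnegative entries and $\|d\|\ge1/2$. Its
\emph{truncation} is the nonnegative vector $w$ given by
\[
w_j^2=\min\Big\{d_j^2,\ \Big(\frac14-\sum_{i<j}d_i^2\Big)_+\Big\}.
\]
Thus $w$ copies the entries of $d$ until its norm reaches $1/2$, and is zero
afterwards.

\begin{lem}[Stability of truncation]\label{lem:trunc}
If $w,w'$ are the truncations of $d,d'$, then
$\ip w{w'}\ge\frac14-\frac12\|d-d'\|$.
\end{lem}
\begin{proof}
Let $J,J'$ be the last indices at which $w,w'$ are nonzero. By symmetry, assume
that $J<J'$, or that $J=J'$ and $w_J\le w'_J$. Take $j\le J$. If $j<J'$, then
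$w'_j=d'_j\ge w_j-|d_j-d'_j|$. Otherwise $j=J=J'$ and $w'_j\ge w_j$. Multiplying
by $w_j$ and summing gives $\ip w{w'}\ge\|w\|^2-\|w\|\,\|d-d'\|$.
\end{proof}

\subsection{Optimality of PLEG}
We use a resisting oracle \cite{NY83} that reveals directions in a chain, as in
\cite{CDHS20}. The chain has about $\varepsilon^{-2}$ blocks of about
$(\gamma\varepsilon)^{-2}$ directions each. Once the method has chosen its
output, we move the minimizer enough to permit a bump at that point.

\begin{thm}[Lower bound for deterministic gradient methods]\label{thm:detlower}
There is an absolute constant $c>0$ such that the following holds for
$\gamma\in(0,1]$, $\varepsilon\in(0,c]$ and $N\ge\gamma^{-2}\varepsilon^{-4}$.
Suppose a deterministic method queries exact gradients at
$T\le c\gamma^{-2}\varepsilon^{-4}$ points of $B$ and returns $\ue\in B$. Then
there is a $C^\infty$, $\gamma$-quasar-convex objective on $B$ with $G=1$ for
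which $f(\ue)-f(\uo)>\varepsilon$.
\end{thm}
\begin{proof}
Let $L$ and $b$ be as in Lemma~\ref{lem:plant} and its proof. Put
\[
\alpha=4L\varepsilon,\quad M=\lfloor(4\alpha)^{-2}\rfloor,\quad
K=\lfloor(16\gamma\alpha)^{-2}\rfloor,\quad
\rho=\frac1{4\sqrt M},\quad\tau=\frac\rho{\sqrt K}.
\]
For small $c$ we have $\alpha\le1/16$, and so
$2^{-14}\le\gamma^2\alpha^4MK\le2^{-12}$. Decreasing $c$ if necessary,
\begin{equation}\label{eq:params}
T\le\tfrac34MK,\qquad N\ge T+MK+2,\qquad\rho\ge\alpha,\qquad
\gamma\alpha\le\frac1{16\sqrt K}.
\end{equation}

\Step{Step 1: The vector field.}
Let $e_{j,k}$, for $j\le M$ and $k\le K$, be orthonormal vectors to be chosen
below. Write $x_{j,k}=\ip{e_{j,k}}x$ and
\[
d_j(x)=\frac1\rho\Big(\sum_{k=1}^K(\tau-x_{j,k})_+^2\Big)^{1/2}.
\]
The map $x\mapsto d(x)\in\R^M$ is $(1/\rho)$-Lipschitz. When $\|d(x)\|\ge1/2$,
let $w(x)$ be the truncation of $d(x)$. If $w_j(x)>0$, there is a least index
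$k=k_j(x)$ with $x_{j,k}<\tau$. Define
\[
W(x)=-\sum_{j:\,w_j(x)>0}w_j(x)\,e_{j,k_j(x)}.
\]
This vector has norm $1/2$.

\Step{Step 2: The resisting oracle.}
At the query $u_t$, compute $w(u_t)$ and the indices $k_j(u_t)$, taking the
coordinates along vectors not yet chosen to be zero. Then choose each new vector
that appears in $W(u_t)$, orthogonal to $u_1,\dots,u_t$ and to all vectors chosen
before. Answer $W(u_t)/L$.

In each block the chosen vectors form an initial segment. A query adds at most
one to it, since a zero coordinate is below $\tau$. Call a block \emph{open} if
at most $3K/4$ of its vectors have been chosen. An open block has
$d_j\ge\tau\sqrt{K/4}/\rho=1/2$. Thus the truncation is defined as long as some
block is open, and it vanishes beyond the first open block.

The blocks therefore close in order. Each is empty when its predecessor closes,
and then takes more than $3K/4$ further queries to close. By \eqref{eq:params},
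some block is still open after $T$ queries.

Once $\ue$ is known, choose the remaining $e_{j,k}$ and one more vector $e_0$.
Take them orthonormal, and orthogonal to the earlier vectors, to all queries,
and to $\ue$. Every coordinate that we took to be zero is now really zero. So the
answers agree with the single field $W/L$, and $\hat w=w(\ue)$ is defined.

\Step{Step 3: Placing the minimizer.}
Let
\[
\uo=-\frac{e_0}2+\sum_{j,k}\Big(\tau+\frac{\hat w_j}{2\sqrt K}\Big)e_{j,k}.
\]
The sum has norm at most $\tau\sqrt{MK}+\|\hat w\|/2=1/2$, so $\uo\in B$. At any
query $x$, the definition of $k_j(x)$ gives
\begin{equation}\label{eq:margin}
\ip{W(x)}{x-\uo}
=\sum_{j:\,w_j(x)>0}w_j(x)\Big(\tau-x_{j,k_j(x)}+\frac{\hat w_j}{2\sqrt K}\Big)
>\frac{\ip{w(x)}{\hat w}}{2\sqrt K}.
\end{equation}
The right side is always nonnegative. If $\|x-\ue\|\le\rho/4$, then
$\|d(x)-d(\ue)\|\le1/4$. In that case Lemma~\ref{lem:trunc} shows that the right
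side is at least $1/(16\sqrt K)\ge\gamma\alpha$.

\Step{Step 4: A bump at the output.}
The queries and $\ue$ lie in $H=e_0^\perp$. On $H$ define
\[
h(x)=\iota+\alpha\,b\big(4(x-\ue)/\rho\big).
\]
Inequality \eqref{eq:margin} is strict and there are finitely many queries. So
for small $\iota\in(0,1)$, condition \eqref{eq:strict} holds at the distinct
queries $x_i$ with $g_i=W(x_i)$. Also $h\le2$ and $\|\nabla h\|\le8$.

Let $f$ be given by Lemma~\ref{lem:plant}. On the objective $f/L$ the method
receives exactly the answers of Step~2, so it returns $\ue$. The error is at
least $\alpha/(2L)=2\varepsilon$.
\end{proof}

\subsection{Methods that also see function values}
With exact values, the best iterate of gradient descent has error
$O(GD/(\gamma\sqrt T))$, by \eqref{eq:quasar} and \eqref{eq:ogd}. The restriction
to gradients in Theorem~\ref{thm:detlower} is therefore needed. However, a
deterministic method with values can be forced either to stall or to visit a
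very bad model.

\begin{thm}[Queries of deterministic methods]\label{thm:values}
There is an absolute constant $c>0$ such that the following holds for
$1\le n<T$ and $N\ge T+n+2$. Suppose a deterministic method receives exact values
and gradients at its queries $u_1,\dots,u_T\in B$. Then there is a $C^\infty$
star-convex objective on $B$ with $G=1$ for which at least one of the following
holds:
\begin{enumerate}
\item $f(u_t)-f(\uo)\ge c$ for some $t$ with $n<t\le T$;
\item $f(u_t)-f(\uo)\ge c/\sqrt n$ for every $t\le T$.
\end{enumerate}
In particular, no sequence $\epsilon_t\to0$ independent of $N$ bounds the error
of every query.
\end{thm}
\begin{proof}
Put $a=1/(16\sqrt n)$. All answers below are divided by $L$ before the method
sees them. A repeated query receives its previous answer.

\Step{Step 1: The oracle.}
At a new query $u_t$ with $t\le n$, choose a unit vector $e_t$ orthogonal to
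$u_1,\dots,u_t$ and to the earlier $e_i$. Answer with value $a$ and gradient
$-e_t$. After time $n$, choose a unit vector $e$ orthogonal to all these queries
and vectors, and put
\[
h(x)=a+\ip ex^2 .
\]
For $t>n$, end the construction if $|\ip e{u_t}|\ge1/8$. Otherwise answer with
value $h(u_t)$ and gradient $-e$. End at time $T$ at the latest.

\Step{Step 2: The objective.}
Choose a unit vector $e_0$ orthogonal to all queries and vectors so far, and put
\[
\uo=-\frac{e_0}2+\frac e4+2a\sum_{t}e_t\in B,
\]
where the sum runs over the vectors chosen up to time $n$. We check
\eqref{eq:strict} with $\gamma=1$. At a point first answered at a time $t\le n$,
we have $\ip{-e_t}{u_t-\uo}=2a>h(u_t)$. At a point first answered later, we have
$\ip{-e}{u_t-\uo}>1/8>a+1/64>h(u_t)$.

Lemma~\ref{lem:plant} gives an objective $f/L$ consistent with all answers. Its
error at each query so far is at least $h/(2L)$. If the construction ended
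because $|\ip e{u_t}|\ge1/8$, then (1) holds with $c=1/(128L)$. Otherwise (2)
holds with the same $c$.

For the last claim, choose $n$ so that $\epsilon_t<c$ for all $t>n$. Then choose
$T>n$ so that $\epsilon_T<c/\sqrt n$.
\end{proof}

\section{The stochastic case}
We first show that perturbing SGD does not suffice. We then analyze SegSGD and
prove that its rate is optimal.

\subsection{Smoothing without momentum}
Let $\C=2B$ and $u_1=0$, and consider
\begin{equation}\label{eq:psgd}
u_{t+1}=\pi_\C\big(u_t-\eta_t\,\partial f(u_t-v_t)\big).
\end{equation}
The learning rates $\eta_t\in[0,1]$ are fixed in advance. The perturbations
$v_t\in B$ have any joint law that does not depend on $f$. Both may depend on $T$
and $N$. In the construction below all queries stay in the interior of $\C$, so
the result also applies to the penalized iteration of \cite{Sch18}.

\begin{thm}[Failure of plain and perturbed SGD]\label{thm:sgd}
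Suppose that $N\ge10^8T^7$, or that $N\ge2$ and all $v_t=0$. Then there is a
star-convex objective with $G=1$ such that, with probability at least $1/2$,
the iteration \eqref{eq:psgd} gives $f(u_{T+1})-f(\uo)\ge1/500$.
\end{thm}
\begin{proof}
\Step{Step 1: Planar reduction.}
Put $\beta=1/(40T^2)$ and $\omega=\beta/(100T)$. Choose the two coordinates $i$
with the smallest values of $\sum_tE\,v_{t,i}^2$, and call them the first and
second. These two values sum to at most $2T/N$. By Markov's inequality, with
probability at least $1/2$ every $v_t$ has a projection of norm at most $\omega$
on this plane. If all $v_t=0$ this is automatic. We work on this event.

The objective will depend only on $(s,y)=(1+x_1,1+x_2)$. We take
$\uo=(-1,-1,0,\dots,0)$, which corresponds to $(s,y)=(0,0)$. If
$\sum_t\eta_t<3$, take $f=y_+/6$. Then $y$ stays above $1/2$ and the final error
is at least $1/12$. So assume $\sum_t\eta_t\ge3$.

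\Step{Step 2: The intended trajectory.}
Let $t_1$ be the largest index with $\sum_{t\ge t_1}\eta_t\ge3$, and $t_2$ the
largest with $\sum_{t>t_2}\eta_t\ge1$. The latter sum is less than $2$, so
$\sum_{t=t_1}^{t_2}\eta_t>1$. Hence some $t_0\in[t_1,t_2]$ satisfies
\[
\eta_{t_0}\ge\frac1T,\qquad 1\le\sum_{t>t_0}\eta_t\le3 .
\]
Define $y_1=1$ and
$y_{t+1}=y_t-\eta_t\big(\frac1{20T}+\frac1{20}\mathbf 1_{t>t_0}\big)$.
All $y_t$ lie in $[0.8,1]$. Let $c=(y_{t_0}+y_{t_0+1})/2\in[0.95,1]$. Then
$y_t\ge c+\beta$ for $t\le t_0$, and $y_t\le c-\beta$ for $t>t_0$.

\Step{Step 3: The objective.}
The set $Z=\bigcup_{t_0<t\le T}[y_t-4\omega,y_t+4\omega]$ has length at most
$\beta/10$. Let $m(a)$ be the length of $[\max(a,0.8),c]\setminus Z$, with
$m(a)=0$ for $a\ge c$. This function is piecewise linear and $1$-Lipschitz, with
values in $[0,0.2]$. Define
\[
\phi(s,y)=\Big(\min\big\{y-c+2m(y/s),\ 2(cs-y)\big\}\Big)_+,\qquad
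f=\frac{y_+}{20T}+\frac\phi{20},
\]
with $\phi=0$ for $s\le0$. Where $\phi>0$ we have $0.55<y<s$. It follows that
$\phi$ is $7$-Lipschitz and that $f$ is $1$-Lipschitz.

The quantity $c-2m(y/s)$ is positive and constant on rays from the origin. Hence
$f(\lambda s,\lambda y)\le\lambda f(s,y)$ for $\lambda\in[0,1]$. This gives
\eqref{eq:quasar} with $\gamma=1$ at points of differentiability. By taking limits
and convex combinations, it holds for all Clarke subgradients. Since $f$ is
semialgebraic, \eqref{eq:chain} holds as well.

\Step{Step 4: The iterates climb.}
Let $(s,y)$ be within distance $\omega$ of $(1,y_t)$. If $t\le t_0$, then
$2(cs-y)\le-2\beta+4\omega<0$, so $\phi$ vanishes nearby.

If $t_0<t\le T$, put $e=c-y_t\ge\beta$. Since $|y/s-y_t|\le3\omega$, the function
$m(y/s)$ is locally constant, with value in $[e-\beta/10,e]$. The first entry of
the minimum thus lies in $[e-\beta/5-\omega,\,e+\omega]$. It is positive, and it
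is smaller than the second entry, which is at least $2e-4\omega$. So
$\nabla\phi=(0,1)$ nearby.

By induction, $u_t$ corresponds to $(1,y_t)$ for every $t\le T+1$. At the end,
$e=c-y_{T+1}\ge1/20$ and $\phi\ge e-\beta/5\ge1/25$. Hence
$f(u_{T+1})\ge1/500$.
\end{proof}

We have not tried to optimize the exponent $7$.

\subsection{Smoothing along the path}
The next lemma holds for every objective, quasar-convex or not. Define the
\emph{tangent envelope}
\begin{equation}\label{eq:envelope}
\tilde f(u)=\sup_{x\in\C}\Big\{f(x)+\frac1\gamma\ip{\partial f(x)}{u-x}\Big\}.
\end{equation}
For $\gamma=1$ this is the formula used in \cite{Sch18} to extend a convex
function. In general $\tilde f\ge f$, and \eqref{eq:quasar} says precisely that
$\tilde f(\uo)=f(\uo)$. Let $\F_t$ be the $\sigma$-algebra generated by the first
$t$ iterations of SegSGD.

\begin{lem}[One step of SegSGD]\label{lem:smooth}
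For every $u\in\C$ and $t\ge1$,
\[
tf(u_t)-(t-1)f(u_{t-1})\le\tilde f(u)
+\frac1\gamma E\big[\ip{g_t}{z_t-u}\mid\F_{t-1}\big].
\]
\end{lem}
\begin{proof}
For $s\in(t-1,t]$ let
\[
x(s)=z_t+\Big(\frac{t-1}s\Big)^{1/\gamma}(u_{t-1}-z_t).
\]
This path is $\F_{t-1}$-measurable. It traverses the segment from $u_{t-1}$ to
$u_t$, which lies in $\C$, and it satisfies $\gamma s\,x'(s)=z_t-x(s)$. For $t=1$
it is constant. By \eqref{eq:chain}, the function $s\mapsto sf(x(s))$ is
absolutely continuous. For almost every $s$ its derivative is
\[
f(x(s))+\frac1\gamma\ip{\partial f(x(s))}{z_t-x(s)}
\le\tilde f(u)+\frac1\gamma\ip{\partial f(x(s))}{z_t-u}.
\]
Integrate over $(t-1,t)$. Since $w_t=x(s_t)$ with $s_t$ uniform, we have
$\int_{t-1}^t\partial f(x(s))\,ds=E[g_t\mid\F_{t-1}]$.
\end{proof}

\subsection{Analysis of SegSGD}
As in \cite{Sch18}, we use the maximal form of Hoeffding's inequality
\cite{Hoe63}. Let $X_t$ be a martingale with $X_0=0$, each of whose increments
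lies in a predictable interval of length $2A$. Then for $a>0$,
\begin{equation}\label{eq:hoeffding}
P\Big(\max_{t\le n}X_t\ge a\Big)\le\exp\Big(-\frac{a^2}{2nA^2}\Big).
\end{equation}

\begin{thm}[Analysis of SegSGD]\label{thm:seg}
Let $f$ be $\gamma$-quasar-convex. For every $t\ge1$,
\begin{equation}\label{eq:exp}
E f(u_t)-f(\uo)\le\frac{3GD}{2\gamma\sqrt t}.
\end{equation}
For $\delta\in(0,1)$, with probability at least $1-\delta$, for all $t\ge1$,
\begin{equation}\label{eq:hp}
f(u_t)-f(\uo)\le\frac{GD}{\gamma\sqrt t}
\bigg(\frac32+2\sqrt{\log\frac{(\log_2 8t)^2}{\delta}}\bigg).
\end{equation}
The queries satisfy $f(w_t)\le f(u_t)+GD/(\gamma t)$. For an arbitrary objective
and any fixed $u\in\C$, the same statements hold with $\tilde f(u)$ in place of
$f(\uo)$.
\end{thm}
\begin{proof}
We prove the general statement. The quasar-convex case is $u=\uo$.

\Step{Step 1: A regret bound.}
Define the martingale
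\[
X_t=\sum_{i=1}^t\Big(E[\ip{g_i}{z_i-u}\mid\F_{i-1}]-\ip{g_i}{z_i-u}\Big).
\]
Sum Lemma~\ref{lem:smooth} and apply \eqref{eq:ogd} with
$\eta_i=D/(G\sqrt i)$. This gives
\begin{equation}\label{eq:master}
\gamma t\,(f(u_t)-\tilde f(u))\le\sum_{i=1}^t\ip{g_i}{z_i-u}+X_t
\le\tfrac32GD\sqrt t+X_t .
\end{equation}
Taking expectations proves \eqref{eq:exp}.

\Step{Step 2: All times at once.}
Since $|\ip{g_i}{z_i-u}|\le GD$, inequality \eqref{eq:hoeffding} applies with
$A=GD$. Use it for $n=2^k$, $k\ge0$, with failure probabilities
$\delta/((k+1)(k+2))$. These sum to $\delta$. Given $t$, take
$k=\lceil\log_2t\rceil$, so that $2^k\le2t$ and $k+2\le\log_28t$. Outside the
failure events,
\[
X_t\le2GD\sqrt{t\log\frac{(\log_28t)^2}{\delta}} .
\]
Together with \eqref{eq:master}, this proves \eqref{eq:hp}.

\Step{Step 3: The queries.}
The point $w_t$ lies between $u_{t-1}$ and $u_t$. By Bernoulli's inequality,
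\[
\|w_t-u_t\|\le D\big(1-(1-1/t)^{1/\gamma}\big)\le\frac D{\gamma t}.
\]
The claim follows because $f$ is $G$-Lipschitz.
\end{proof}

\begin{rem}[Arbitrary Lipschitz functions]
Condition \eqref{eq:chain} can be dropped at an arbitrarily small cost. Suppose
$f$ is $G$-Lipschitz on the $r$-neighborhood of $\C$, and that $\nabla f$
satisfies \eqref{eq:quasar} almost everywhere there. Shift each query by a fresh
uniform $v\in B(0,r)$. This runs SegSGD on the $C^1$ function
$f_r=Ef(\cdot-v)$. Averaging \eqref{eq:quasar} gives
$\widetilde{f_r}(\uo)\le f(\uo)+Gr/\gamma$, and $|f_r-f|\le Gr$. Hence
\eqref{eq:exp} and \eqref{eq:hp} hold with an extra term $2Gr/\gamma$. No other
term depends on $r$, so $r$ can be taken as small as we like.
\end{rem}

\subsection{Optimality of SegSGD}
For $\gamma=1$ the rate $t^{-1/2}$ is already optimal on convex objectives
\cite{NY83}. The factor $1/\gamma$ is also necessary.

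\begin{thm}[Lower bound for all methods]\label{thm:randlower}
Let $0<\varepsilon\le1/4$, $T\le1/(200\gamma^2\varepsilon^2)$ and
$N\ge64(1+\log(T+1))$. Consider any randomized method that makes $T$ gradient
queries in $B$ and returns a point of $B$. There is a $\gamma$-quasar-convex
objective, with a stochastic oracle and $G=1$, on which its error is at least
$\varepsilon$ with probability at least $1/2$.
\end{thm}
\begin{proof}
\Step{Step 1: The objectives.}
Draw $\vartheta$ uniformly from $\{\pm N^{-1/2}\}^N$. Let
\[
f(x)=\varepsilon\,\chi(1-\ip\vartheta x),\qquad
\chi(s)=\min\{2s,\ 1+\gamma(2s-1)\}.
\]
Define $\partial f$ using the right derivative $\chi'$. We have
$s\chi'(s)\ge\gamma\chi(s)$ for $s\ge0$, so $f$ is $\gamma$-quasar-convex about
$\vartheta$. The oracle returns a vector in $\{\pm N^{-1/2}\}^N$ with independent
coordinates and mean $\partial f(x)$. Whenever $\ip\vartheta x\le1/2$, this mean
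is $-2\gamma\varepsilon\vartheta$ and the error of $x$ is at least $\varepsilon$.

\Step{Step 2: An information bound.}
Let $\Omega$ be the event that some query, or the output, satisfies
$\ip\vartheta x>1/2$. Its probability does not change if the oracle always uses
the mean $-2\gamma\varepsilon\vartheta$. Let $P$ be the joint law of $\vartheta$
and the transcript under that oracle. Let $Q$ be the joint law when the oracle
returns unbiased signs.

A sign with mean $m$ has divergence at most $m^2$ from an unbiased sign. Hence
$\mathrm{KL}(P\|Q)\le4\gamma^2\varepsilon^2TN\le N/50$. Under $Q$ the transcript
is independent of $\vartheta$, so Hoeffding's inequality gives
$Q(\Omega)\le(T+1)e^{-N/8}\le e^{-N/10}$. By the data processing inequality,
\[
P(\Omega)\le\frac{\mathrm{KL}(P\|Q)+\log2}{\log(1/Q(\Omega))}
\le\frac15+\frac{10\log2}{64}<\frac12 .
\]
So for some value of $\vartheta$, the output has error at least $\varepsilon$
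with probability at least $1/2$.
\end{proof}

\end{document}
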